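\documentclass[10pt,a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\z}{\zeta}
\newcommand{\ip}[2]{( {#1} \mid {#2} )}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{assumption}[thrm]{Assumption}
\newtheorem{lmm}[thrm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

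\title[Exponential Stability of Beam Chains with Passive Joints]{Uniform Exponential Stability of Inhomogeneous Euler-Bernoulli Beam Chains with Passive Joints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93D15, 93D23, 35B35, 74K10}
\keywords{Euler-Bernoulli beam, serially connected beams, passive joints, exponential stabilisation, frequency domain method, scattering matrix.}

\begin{abstract}
We study chains of Euler-Bernoulli beams whose parameters are positive and absolutely continuous on each beam, and whose ends and joints carry arbitrary finite-dimensional passive linear systems. Asymptotic stability implies uniform exponential stability unless the chain contains a \emph{trap}, a configuration which is read off from matrices of size at most $2\times2$. For reciprocal joints this condition is sharp: a trap rules out exponential stability for a residual set of beam lengths. If all joints transmit high-frequency waves, we characterise exponential stability for each given set of lengths. In particular, B.~Augner's theorem on chains damped at one end holds without its monotonicity condition on the jumps of the parameters.
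\end{abstract}

\maketitle

\section{Introduction}

Many flexible structures consist of slender segments which are joined end to end and can be damped at only a few points. A basic question is which arrangements of joints and dampers make the energy decay at a uniform exponential rate. We study it for the Euler-Bernoulli model
\begin{equation}
 \rho(\z)\omega_{tt}(t,\z)+(EI(\z)\omega_{\z\z})_{\z\z}(t,\z)=0,\qquad t\ge0,\ \z\in(l^{j-1},l^j),\ j=1,\dots,m.
 \tag{EB}\label{EB}
\end{equation}
Here $0=l^0<\dots<l^m=L$, $\rho$ is the mass per unit length and $EI$ is the flexural rigidity. We call $l^0,\dots,l^m$ the \emph{nodes} and $l^1,\dots,l^{m-1}$ the \emph{joints}. The closest earlier work falls into three groups.
\begin{enumerate}
\item \emph{Damping at one end.} Chen, Delfour, Krall and Payre \cite{CDKP} proved exponential decay for piecewise constant parameters with
\begin{equation}
 \rho(l^j-)\le\rho(l^j+),\qquad EI(l^j-)\ge EI(l^j+),\qquad j=1,\dots,m-1. \tag{{\bf M}}\label{M}
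\end{equation}
Augner \cite[Theorem 3.7]{Augner} treated piecewise Lipschitz parameters and a class of dynamic controllers. He also assumes monotone jumps, and the dissipation at each of his joints has to dominate the feedthrough of the controller. Both proofs use multipliers. The recent multiplier estimates for plates with rough coefficients in \cite{EIMO} impose a sign on the jumps as well. For chains of uniform strings no such condition is needed \cite{AM}. For a single beam with smooth parameters see \cite{Guo}.
\item \emph{Damping at a joint.} For uniform beams with a single interior damper, exponential stability depends on arithmetic properties of its position \cite{CKRWWC,Rebarber,AT}. Combined force and moment feedback removes this dependence \cite{ALT}.
\item \emph{Inertia at the joints.} Spectra and controllability of uniform beams with interior point masses are studied in \cite{CZ,MR}. The spectrum of two inhomogeneous beams joined by a point mass is studied in \cite{BB}.
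\end{enumerate}
In this paper we give one stability criterion for all of these situations. Every node may carry any finite-dimensional passive linear system, and the parameters are subject only to the following condition.

\begin{assumption}[Regularity of the parameters]
Throughout the paper,
\begin{equation}
 \rho,\,EI\in W^{1,1}(l^{j-1},l^j)\ \text{ are uniformly positive},\qquad j=1,\dots,m. \tag{{\bf R}}\label{R}
\end{equation}
\end{assumption}

To each node we attach two matrices of size at most $2\times2$. They describe how the node scatters a wave of high frequency and how much energy it takes from that wave. A \emph{trap} is a part of the chain which lies between two lossless mirrors and whose inner joints let some standing wave pass without loss (Definition \ref{def:trap}). Our main result, Theorem \ref{thm:main}, contains the following statements.
\begin{enumerate}
\item If there is no trap, then asymptotic stability implies uniform exponential stability, whatever the lengths of the beams are.
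\item If the joints are reciprocal in the sense of Maxwell and Betti, a trap rules out exponential stability for a residual set of lengths. So for such joints the condition in (1) cannot be weakened.
\item If all joints transmit high-frequency waves, there is a necessary and sufficient condition for each given set of lengths.
\end{enumerate}
The chains of \cite[Theorem 3.7]{Augner} never contain a trap. That theorem therefore holds without monotonicity, with \eqref{R} in place of Lipschitz continuity, and with any passive system at the undamped end (Theorem \ref{thm:end}). For chains with point masses, rotary inertias and dashpots the criterion becomes a counting rule (Theorem \ref{thm:lumped}).

We use the frequency domain method, with scattering matrices in place of multipliers. The splitting into travelling and evanescent waves is the idea of the wave propagation method for uniform beams \cite{ChenZhou,Paulsen}. Vertex scattering matrices and the linear flow on a torus of phases are taken from the theory of quantum graphs \cite{KS,BG}. The asymptotic solutions are of Birkhoff type, in the version for integrable coefficients \cite{Rykhlov,SS}. One difficulty is that a wave of frequency $k^2$ loses only a fraction $O(1/k)$ of its energy at a node, while under \eqref{R} the asymptotic solutions are accurate only up to $o(1)$. We overcome it by normalising these solutions so that the energy balance at each node is exact.

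Section \ref{sec:wp} introduces passive nodes and the semigroup. Section \ref{sec:stab} contains the main theorem, its proof and the two applications. Section \ref{sec:concl} records what remains open.

\section{Well-posedness}\label{sec:wp}

We use the velocity $v=\omega_t$ and the bending moment $M=EI\omega_{\z\z}$ as variables. A prime denotes $\partial_\z$, and inner products are linear in the first argument. Let $X=L_2(0,L;\C^2)$ with
\[
 \norm{(v,M)}_X^2=\int_0^L\rho|v|^2+(EI)^{-1}|M|^2\dd\z .
\]
Then \eqref{EB} reads $\dot x=\mathfrak Ax$, where $\mathfrak A(v,M)=(-\rho^{-1}M'',\,EI\,v'')$ is defined for $v,M$ of class $H^2$ on each beam.

Put $\nu=1$ at the right end of a beam and $\nu=-1$ at its left end. At each beam end we consider the traces
\[
 \psi=(v,M),\qquad \phi=\nu\,(-M',v').
\]
Collecting them over the beam ends adjacent to node $j$ gives $\tau_j=(\psi_j,\phi_j)\in\C^{d_j}\times\C^{d_j}$, where $d_0=d_m=2$ and $d_j=4$ otherwise. Integration by parts yields
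\begin{equation}\label{balance}
 \Re\ip{\mathfrak Ax}{x}_X=\sum_{j=0}^m\Re\ip{\phi_j}{\psi_j}.
\end{equation}

\begin{dfntn}[Passive and reciprocal nodes]
Node $j$ has an internal state $\xi_j\in\C^{n_j}$, $n_j\ge0$, and obeys
\[
 \dot\xi_j=A_j\xi_j+B_j\tau_j,\qquad W_j\tau_j+C_j\xi_j=0
\]
with real matrices $A_j,B_j,C_j$ and $W_j\in\R^{d_j\times2d_j}$. It is \emph{passive} if
\[
 \D_j(\tau,\xi):=-\Re\ip{\phi}{\psi}-\Re\ip{A_j\xi+B_j\tau}{\xi}\ge0
 \quad\text{whenever }\tau=(\psi,\phi)\text{ and }W_j\tau+C_j\xi=0 .
\]
Let $W_j(z)=W_j+C_j(z-A_j)^{-1}B_j$. The node is \emph{reciprocal} if for all large $\beta>0$ any two trace vectors $\tau,\tilde\tau\in\ker W_j(\ii\beta)$ satisfy
\begin{equation}\label{betti}
 \sum\nu\,(M'\tilde v-M\tilde v')=\sum\nu\,(\tilde M'v-\tilde Mv'),
\end{equation}
where the sums run over the adjacent beam ends.
\end{dfntn}

From now on all nodes are passive. This covers the four types of joints in \cite{Augner}, closed by any impedance passive controller, as well as joints with inertia. Complex matrices are discussed in Remark \ref{rem:complex}. On $\mathcal X=X\times\prod_j\C^{n_j}$ we define
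\[
 \A(x,\xi)=\big(\mathfrak Ax,(A_j\xi_j+B_j\tau_j)_j\big),\qquad
 D(\A)=\{(x,\xi):\ x\in D(\mathfrak A),\ W_j\tau_j+C_j\xi_j=0\text{ for all }j\}.
\]
The next result is standard, cf.\ \cite{AJ}.

\begin{prpstn}[Well-posedness]
The operator $\A$ has compact resolvent and generates a contraction semigroup $(\mathcal T(t))_{t\ge0}$ on $\mathcal X$. Moreover,
\begin{equation}\label{diss}
 \Re\ip{\A\hat x}{\hat x}_{\mathcal X}=-\sum_{j=0}^m\D_j(\tau_j,\xi_j),\qquad \hat x=(x,\xi)\in D(\A).
\end{equation}
\end{prpstn}

\textbf{Proof.}
Equation \eqref{diss} follows from \eqref{balance}. So $\A$ is dissipative and $1-\A$ is injective. The differential equations in $(1-\A)\hat x=\hat f$ can be solved on each beam with four free constants. What remains is a linear system with $4m+\sum n_j$ unknowns and equally many equations. It is injective, hence solvable. The Lumer-Phillips Theorem for reflexive spaces \cite[Corollary II.3.20]{EN} gives the semigroup. The resolvent is compact because the graph norm controls the $H^2$-norms of $v$ and $M$ on each beam. \qed

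\medskip
At high frequency the internal states hardly move, so the spaces $\ker W_j$ are decisive. They have a normal form which is familiar from metric graphs, cf.\ \cite{GM}.

\begin{lmm}\label{lem:static}
The matrix $W_j$ is surjective. There are a subspace $V_j\subseteq\C^{d_j}$, with orthogonal projection $P_j$, and a linear map $K_j:V_j\to V_j$ such that
\[
 \ker W_j=\{(\psi,\phi):\ \psi\in V_j,\ P_j\phi=-K_j\psi\},
\]
and $\D_j(\tau,0)=\Re\ip{K_j\psi}{\psi}\ge0$ for $\tau=(\psi,\phi)\in\ker W_j$.
\end{lmm}

\textbf{Proof.}
On $\ker W_j$ we have $\Re\ip\phi\psi\le0$. So $\ker W_j$ meets $\{\phi=\psi\}$ only in $0$. Hence it has dimension $d_j$, and $W_j$ is surjective. Let $V_j$ be the set of its first components, and let $N=\{\phi_0:(0,\phi_0)\in\ker W_j\}$. For $(\psi,\phi)\in\ker W_j$ and $\phi_0\in N$ we have $\Re\ip{\phi+z\phi_0}{\psi}\le0$ for all $z\in\C$. Thus $N\perp V_j$. Since $\dim N+\dim V_j=d_j$, we get $N=V_j^\perp$, and the assertions follow. \qed

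\section{Stability properties}\label{sec:stab}

Since $\A$ has compact resolvent, the Arendt-Batty-Lyubich-V\~u Theorem \cite[Theorem V.2.21]{EN} shows that the semigroup is asymptotically stable if and only if $\sigma_p(\A)\cap\ii\R=\emptyset$. By the Gearhart-Pr\"uss-Huang Theorem, cf.\ \cite[Theorem V.1.11]{EN}, a contraction semigroup on a Hilbert space is uniformly exponentially stable if and only if the resolvent of its generator exists and is bounded on $\ii\R$. Hence \emph{$(\mathcal T(t))_{t\ge0}$ is uniformly exponentially stable if and only if it is asymptotically stable and}
\begin{equation}
 \limsup_{|\beta|\to\infty}\norm{(\ii\beta-\A)^{-1}}<\infty. \tag{{\bf HF}}\label{HF}
\end{equation}
Here the norm is taken to be infinite on the spectrum. As $\A$ commutes with complex conjugation, it suffices to consider $\beta=k^2$ with $k\to+\infty$. We put
\[
 \gamma=(\rho/EI)^{1/4},\qquad c=(\rho\,EI)^{1/2},\qquad \alpha=(2c\gamma)^{-1/2},\qquad
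 T_j=\int_{l^{j-1}}^{l^j}\gamma\dd\z,\qquad T=(T_1,\dots,T_m).
\]

To each beam end adjacent to node $j$ we assign amplitudes $a,b,g\in\C$ of an incoming, an outgoing and an evanescent wave. With the values of $\alpha,\gamma,c$ at that beam end we form
\begin{equation}\label{limit}
 \psi=\alpha\big[(a+b)(1,\ii c)+g(1,-\ii c)\big],\qquad
 \varphi=\alpha\gamma\big[(b-a)(c,\ii)+g(\ii c,1)\big].
\end{equation}
Collecting the adjacent ends gives $a,b,g\in\C^{d_j/2}$ and $\psi,\varphi\in\C^{d_j}$. We call $(a,b,g)$ a \emph{limit state} of node $j$ if $\psi\in V_j$ and $\varphi\perp V_j$.

\begin{lmm}\label{lem:limit}
For every $a$ there is exactly one limit state $(a,b,g)$. There are a unitary matrix $U_j$ and a positive semidefinite matrix $Q_j$ such that every limit state satisfies
\[
 b=U_ja,\qquad \Re\ip{K_j\psi}{\psi}=\ip{Q_ja}{a}.
\]
\end{lmm}

\textbf{Proof.}
By \eqref{limit}, a limit state satisfies $0=\ip\varphi\psi=\ip{b-a}{a+b}+\ii|g|^2$. If $a=0$, this forces $b=g=0$. Hence the square system $(I-P_j)\psi+P_j\varphi=0$ for $(b,g)$ is uniquely solvable. The real part of the identity gives $|b|=|a|$. Finally, $Q_j\ge0$ by Lemma \ref{lem:static}. \qed

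\medskip
We write $a^-$ and $a^+$ for the components belonging to $l^j-$ and $l^j+$. At the two ends of the chain the missing component counts as zero. A vector $a$ is \emph{standing} for a unitary matrix $U$ if $|(Ua)^\pm|=|a^\pm|$.

\begin{dfntn}[Mirrors and traps]\label{def:trap}
Let $\mathcal N_j$ be the set of vectors in $\ker Q_j$ which are standing for $U_j$. Node $j$ is
\begin{enumerate}
\item a \emph{right mirror} if $\mathcal N_j$ contains a vector with $a^-=0\ne a^+$,
\item a \emph{left mirror} if $\mathcal N_j$ contains a vector with $a^+=0\ne a^-$,
\item \emph{passable} if $\mathcal N_j$ contains a vector with $a^-a^+\ne0$.
\end{enumerate}
A \emph{trap} is a pair of nodes $p<q$ such that $p$ is a right mirror, $q$ is a left mirror, and all \emph{inner joints} $p<j<q$ are passable. A joint is \emph{transparent} if $U_j$ is not diagonal. It is an \emph{absorber} if $Q_j$ is positive definite.
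\end{dfntn}

Thus a right mirror reflects, without loss, the waves which arrive from the right. An end of the chain is a mirror exactly if $Q_j=0$. A joint which is a mirror has diagonal $U_j$.

For $\lambda\in(0,\infty)^m$ we obtain the \emph{stretched chain} by dilating the $j$-th beam, together with its profiles $\rho$ and $EI$, by the factor $\lambda_j$, and keeping the matrices of the nodes. This replaces $T_j$ by $\lambda_jT_j$ and does not change any $U_j$ or $Q_j$.

Let $U=\diag(U_j)$ and $Q=\diag(Q_j)$ act on $a=(a_0,\dots,a_m)\in\C^{2m}$. For $\theta\in(\R/2\pi\Z)^m$ let $\Pi(\theta)$ be the unitary matrix for which $a=\Pi(\theta)b$ means
\begin{equation}\label{prop}
 a_{j-1}^+=\ee^{-\ii\theta_j}b_j^-,\qquad a_j^-=\ee^{-\ii\theta_j}b_{j-1}^+,\qquad j=1,\dots,m.
\end{equation}
We shall consider the system
\begin{equation}\label{wave}
 \Pi(\theta)Ua=a,\qquad Qa=0,\qquad a\ne0 .
\end{equation}
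Let $\TT$ be the closure of $\{kT:k\in\R\}$ in $(\R/2\pi\Z)^m$. By Kronecker's Theorem, every point of $\TT$ is a limit of points $k_nT$ with $k_n\to+\infty$, and $\TT$ is the whole torus if $T_1,\dots,T_m$ are linearly independent over $\Q$.

\begin{thrm}[Uniform Exponential Stability]\label{thm:main}
Let \eqref{R} hold and let all nodes be passive.
\begin{enumerate}
\item[(a)] If there is no trap, then \eqref{HF} holds. The semigroup is then uniformly exponentially stable if and only if it is asymptotically stable.
\item[(b)] If there is a trap whose inner joints are all transparent, and $T_1,\dots,T_m$ are linearly independent over $\Q$, then \eqref{HF} fails.
\item[(c)] If there is a trap each of whose inner joints is transparent or reciprocal, then \eqref{HF} fails for the stretched chain for all $\lambda$ in a residual subset of $(0,\infty)^m$.
\item[(d)] If all joints are transparent, then \eqref{HF} holds if and only if \eqref{wave} has no solution with $\theta\in\TT$.
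\item[(e)] If all joints are reciprocal, the following are equivalent:
 \begin{enumerate}
 \item[(i)] \eqref{HF} holds for every stretched chain;
 \item[(ii)] there is no trap;
 \item[(iii)] for every right mirror $p$ and every left mirror $q>p$ there is an absorber $j$ with $p<j<q$.
 \end{enumerate}
\end{enumerate}
\end{thrm}

We first reduce \eqref{HF} to a statement about matrices. Fix the $j$-th beam and let $s(\z)=\int_{l^{j-1}}^\z\gamma$. In the variable $y=(v,\,v'/k,\,\ii M,\,\ii M'/k)$, the equation $(\ii k^2-\mathfrak A)(v,M)=(f_1,f_2)$ becomes
\begin{equation}\label{ode}
 y'=kGy+k^{-1}F,\qquad Gy=(y_2,\,y_3/EI,\,y_4,\,\rho y_1),\qquad F=(0,\,-f_2/EI,\,0,\,\ii\rho f_1).
\end{equation}
The traces are
\begin{equation}\label{traces}
 \psi=(y_1,-\ii y_3),\qquad \phi=k\varphi\quad\text{with}\quad\varphi=\nu(\ii y_4,y_2).
\end{equation}
The antisymmetric bilinear form
\[
 [y,z]=y_4z_1-y_1z_4+y_2z_3-y_3z_2
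\]
is constant along any two solutions of $y'=kGy$. For $\sigma\in\{\pm1,\pm\ii\}$ put $p_\sigma=\alpha(1,\gamma\sigma,c\sigma^2,c\gamma\sigma^3)$. A direct computation gives
\begin{equation}\label{eig}
 Gp_\sigma=\gamma\sigma p_\sigma,\qquad [p_\sigma,p_{-\sigma}]=2\bar\sigma,\qquad [p_\sigma,p_r]=0\quad(r\ne-\sigma).
\end{equation}
The asymptotics in the next lemma are known \cite{Rykhlov,SS}. We include a proof because we need the exact relations \eqref{exact} and continuity in $k$.

\begin{lmm}\label{lem:modes}
For large $k$ the equation $y'=kGy$ has solutions $Y_\sigma=\ee^{k\sigma s}(p_\sigma+o(1))$, where $o(1)\to0$ uniformly on the beam as $k\to\infty$. They depend continuously on $k$ and satisfy
\begin{equation}\label{exact}
 Y_{\pm1}\text{ are real},\qquad Y_{-\ii}=\overline{Y_\ii},\qquad [Y_{\pm\ii},Y_1]=[Y_{\pm\ii},Y_{-1}]=0,\qquad [Y_\ii,Y_{-\ii}]=-2\ii .
\end{equation}
\end{lmm}

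\textbf{Proof.}
Write $y=\sum_rz_rp_r$ and use $s\in[0,T_j]$ as the variable. Then $\mathrm dz/\mathrm ds=k\diag(r)z+Rz$, where $R\in L_1$ by \eqref{R}. The matrix with columns $p_r$ is the product of $\diag(\alpha,\alpha\gamma,\alpha c,\alpha c\gamma)$ and the $4\times4$ Fourier matrix. Hence each diagonal entry of $R$ is $-\frac14$ times the logarithmic derivative of $\alpha^4c^2\gamma^2=\frac14$, and so it vanishes.

The function $z=\ee^{k\sigma s}h$ is a solution if $h=u_\sigma+\mathcal Kh$. Here $u_\sigma$ is the unit vector with index $\sigma$, and
\[
 (\mathcal Kh)_r(s)=\int_{s_r}^s\ee^{k(r-\sigma)(s-t)}(Rh)_r(t)\dd t,\qquad
 s_r=\begin{cases}0,&\Re(r-\sigma)\le0,\\ T_j,&\Re(r-\sigma)>0.\end{cases}
\]
The exponentials have modulus at most $1$. So $\mathcal K$ is uniformly bounded on $C([0,T_j];\C^4)$, and it is norm continuous in $k$.

Let $\eta\ne0$ and $f\in L_1$ be fixed. Then $\int_{\mathcal I}\ee^{k(\eta t+\eta')}f(t)\dd t\to0$, uniformly over all intervals $\mathcal I$ and all $\eta'$ for which the exponential has modulus at most $1$ on $\mathcal I$. This is clear for step functions and follows in general by density. Since $R_{\sigma\sigma}=0$, it shows that $\mathcal Ku_\sigma\to0$. After changing the order of integration in $\mathcal K^2$, the inner integrals are of the same form, with $f=R_{rr'}$ and $\eta=r'-r\ne0$. So $\norm{\mathcal K^2}\to0$. Therefore $(I-\mathcal K)^{-1}$ is uniformly bounded for large $k$, and $h-u_\sigma=(I-\mathcal K)^{-1}\mathcal Ku_\sigma\to0$.

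It remains to arrange \eqref{exact}. Replace $Y_{\pm1}$ by their real parts. Evaluating at $s=0$ or $s=T_j$ and using \eqref{eig}, we find
\[
 [Y_1,Y_{-1}]=2+o(1),\qquad [Y_\ii,Y_1]=o(1),\qquad [Y_\ii,Y_{-1}]=o(\ee^{-kT_j}).
\]
Hence the solution
\[
 \frac{[Y_\ii,Y_{-1}]}{[Y_1,Y_{-1}]}\,Y_1+\frac{[Y_\ii,Y_1]}{[Y_{-1},Y_1]}\,Y_{-1}
\]
is uniformly $o(1)$. Subtract it from $Y_\ii$ and redefine $Y_{-\ii}=\overline{Y_\ii}$. Now $[Y_\ii,Y_{-\ii}]=-2\ii+o(1)$ is purely imaginary. Multiplying $Y_{\pm\ii}$ by a positive factor $1+o(1)$ completes the proof. \qed

\medskip
Given amplitudes $a,b,g$ at one end of the $j$-th beam, we define the \emph{local solution}
\begin{equation}\label{local}
 y[a,b,g]=\begin{cases}aY_\ii+bY_{-\ii}+gY_{-1},&\nu=-1,\\
 a\,\ee^{\ii kT_j}Y_{-\ii}+b\,\ee^{-\ii kT_j}Y_\ii+g\,\ee^{-kT_j}Y_1,&\nu=1.\end{cases}
\end{equation}
Its value at that end tends to $ap_{-\ii\nu}+bp_{\ii\nu}+gp_\nu$ as $k\to\infty$. So its scaled traces $(\psi,\varphi)$ from \eqref{traces} tend to \eqref{limit}. We have $\overline{y[a,b,g]}=y[\bar b,\bar a,\bar g]$ and $\Re\ip\phi\psi=\frac{\ii k}2\nu[y,\bar y]$. Therefore \eqref{exact} yields the exact identities
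\begin{equation}\label{flux}
 \nu\big[y[a,b,g],\,y[\tilde a,\tilde b,\tilde g]\big]=2\ii(a\tilde b-b\tilde a),\qquad
 \Re\ip\phi\psi=k(|b|^2-|a|^2).
\end{equation}

By Lemma \ref{lem:static}, after multiplying $W_j$ and $C_j$ from the left by an invertible matrix, we may assume that $W_j(\psi,\phi)=(I-P_j)\psi+P_j\phi+K_jP_j\psi$. Since $W_j(\ii k^2)=W_j+O(k^{-2})$, we have
\begin{equation}\label{scaled}
 (I-P_j+k^{-1}P_j)\,W_j(\ii k^2)\,(\psi,k\varphi)=(I-P_j)\psi+P_j\varphi+O\big(k^{-1}(|\psi|+|\varphi|)\big).
\end{equation}
Let $L_{j,k}(a,b,g)$ be the left hand side of \eqref{scaled} for the traces of the local solutions at node $j$. Below, $\lesssim$ denotes an inequality up to a constant which is independent of large $k$.

\begin{lmm}[Scattering at a node]\label{lem:scat}
For large $k$ there are matrices $S_j(k)$ and $\Gamma_j(k)$, bounded and continuous in $k$, with the following properties.
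\begin{enumerate}
\item $L_{j,k}(a,S_j(k)a,\Gamma_j(k)a)=0$, and $|b-S_j(k)a|+|g-\Gamma_j(k)a|\lesssim|L_{j,k}(a,b,g)|$ for all $a,b,g$.
\item The polar decomposition $S_j(k)=U_j(k)H_j(k)$ satisfies $U_j(k)\to U_j$ and $k(I-H_j(k))\to\frac12Q_j$.
\item If the node is reciprocal, then $U_j(k)$ and $U_j$ equal their transposes, and $a\mapsto\overline{U_ja}$ is an antilinear involution which leaves $\ker Q_j$ invariant.
\end{enumerate}
\end{lmm}

\textbf{Proof.}
We omit the index $j$. By \eqref{scaled}, $L_k$ converges to the linear map which defines the limit states. That map is invertible with respect to $(b,g)$ by Lemma \ref{lem:limit}. This gives (1) and $S(k)\to U$.

For (2), fix $a$. Let $\tau$ be the trace vector of the local solutions with amplitudes $(a,S(k)a,\Gamma(k)a)$, and put $\xi=(\ii k^2-A)^{-1}B\tau$. Then $W\tau+C\xi=0$, and $\xi=O(k^{-1})$ because $\tau=O(k)$. Since $A\xi+B\tau=\ii k^2\xi$, identity \eqref{flux} gives
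\[
 \D(\tau,\xi)=k\big(|a|^2-|S(k)a|^2\big).
\]
As $W$ is surjective, there is $\tau^1=O(k^{-1})$ with $W\tau^1+C\xi=0$. The function $\D^{1/2}$ is a seminorm on the subspace $\{W\tau+C\xi=0\}$, so
\[
 \D(\tau,\xi)^{1/2}=\D(\tau-\tau^1,0)^{1/2}+O(k^{-1}).
\]
The first component of $\tau-\tau^1\in\ker W$ converges to the vector $\psi$ of the limit state with incoming amplitudes $a$. By Lemmas \ref{lem:static} and \ref{lem:limit}, $\D(\tau,\xi)\to\ip{Qa}a$. Hence
\begin{equation}\label{loss}
 k\big(I-S(k)^*S(k)\big)\to Q .
\end{equation}
Now (2) follows from $H(k)\to I$ and $I-H=(I-H^2)(I+H)^{-1}$.

For (3), note that \eqref{betti} says $\sum\nu[y,\tilde y]=0$. By \eqref{flux} this means that $S=S(k)$ satisfies $S^\top=S$. Uniqueness of the polar decomposition gives $U(k)^\top=U(k)$. So $U^\top=U$ and $U\bar U=I$, and the map in (3) is an involution. Moreover, $S(I-S^*S)=(I-SS^*)S=\overline{(I-S^*S)}\,S$. By \eqref{loss} we get $UQ=\bar QU$. Thus $Qa=0$ implies $Q\,\overline{Ua}=0$. \qed

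\medskip
Let $S(k)$, $\Gamma(k)$, $U(k)$ and $H(k)$ be the corresponding block diagonal matrices on $\C^{2m}$, and put
\[
 \delta(k)=\min_{|a|=1}\,|a-\Pi(kT)S(k)a| .
\]

\begin{prpstn}\label{prop:red}
Property \eqref{HF} holds if and only if $\liminf_{k\to\infty}k\,\delta(k)>0$.
\end{prpstn}

\textbf{Proof.}
Assume that $\delta(k)\gtrsim k^{-1}$, and let $(\ii k^2-\A)(x,\xi)=\hat f$. On each beam, the matrix with columns $\ee^{-k\sigma s}Y_\sigma$ and its inverse are uniformly bounded. We apply variation of constants, integrating the coefficient of $Y_1$ from the right end and the other coefficients from the left end. This gives a solution $y^0$ of \eqref{ode} with $\norm{y^0}_\infty\lesssim k^{-1}\norm{\hat f}$.

The difference $y-y^0$ is a linear combination of the four $Y_\sigma$. Through \eqref{local} its coefficients define amplitudes at both ends of the beam, and these satisfy $a=\Pi(kT)b$. At either end, $y$ differs from the local solution only by $y^0$ and by the evanescent term of the opposite end. Eliminating $\xi_j$ from the node equations gives $|W_j(\ii k^2)\tau_j|\lesssim k^{-2}\norm{\hat f}$. With $T_*=\min_jT_j$, \eqref{scaled} and Lemma \ref{lem:scat}(1) therefore yield
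\[
 |b-S(k)a|+|g-\Gamma(k)a|\lesssim k^{-1}\norm{\hat f}+\ee^{-kT_*}|g| .
\]
It follows that $|g|\lesssim|a|+k^{-1}\norm{\hat f}$, and then
\[
 k^{-1}|a|\lesssim|a-\Pi(kT)S(k)a|=|b-S(k)a|\lesssim k^{-1}\norm{\hat f}+\ee^{-kT_*}|a| .
\]
So $|a|+|b|+|g|\lesssim\norm{\hat f}$. Hence $\norm y_\infty\lesssim\norm{\hat f}$ and $|\xi|\lesssim k^{-1}\norm{\hat f}$. Since the spectrum of $\A$ consists of eigenvalues, this proves \eqref{HF}.

Conversely, suppose that along a sequence $k\to\infty$ there are unit vectors $a$ with $|a-\Pi(kT)S(k)a|=o(k^{-1})$. Put $b=S(k)a$ and $g=\Gamma(k)a$. On each beam let $y^L$ and $y^R$ be the local solutions belonging to its left and right end, and let $x^L,x^R$ be the corresponding pairs $(v,M)$. Fix a smooth function $\chi$ which equals $1$ near the left end and $0$ near the right end. Set
\[
 x=\chi x^L+(1-\chi)x^R,\qquad \xi_j=(\ii k^2-A_j)^{-1}B_j\tau_j .
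\]
Then $(x,\xi)\in D(\A)$ by Lemma \ref{lem:scat}(1). On the support of $\chi'$ the evanescent terms are exponentially small, so $y^L-y^R=o(k^{-1})$ there. Consequently
\[
 \norm{(\ii k^2-\A)(x,\xi)}\lesssim\norm{2\chi'(x^L-x^R)'+\chi''(x^L-x^R)}_{L_2}\to0 .
\]
On the $j$-th beam, $v=\alpha\big(a_{j-1}^+\ee^{\ii ks}+a_j^-\ee^{\ii k(T_j-s)}\big)+o(1)$ in $L_2$. By the Riemann-Lebesgue Lemma, $\norm x_X$ stays away from zero. So \eqref{HF} fails. \qed

\medskip
\textbf{Proof of Theorem \ref{thm:main}.}

\emph{Step 1: If \eqref{HF} fails, then \eqref{wave} has a solution with $\theta\in\TT$.}
By Proposition \ref{prop:red} there are $k_n\to\infty$ and unit vectors $a^n$ with $|a^n-\Pi(k_nT)S(k_n)a^n|=o(k_n^{-1})$. We may assume that $a^n\to a$ and $k_nT\to\theta\in\TT$. Then $\Pi(\theta)Ua=a$. Moreover $|S(k_n)a^n|=1+o(k_n^{-1})$, so \eqref{loss} gives $\ip{Qa}a=0$, that is, $Qa=0$.

\emph{Step 2: A solution of \eqref{wave} yields a trap.}
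Put $b=Ua$. The vector $a_0$ is standing, because $U_0$ is a number of modulus one. If $a_{j-1}$ is standing, then \eqref{prop} shows that $a_{j-1}^+,b_{j-1}^+,a_j^-,b_j^-$ have the same modulus. Since $U_j$ is unitary, $a_j$ is then standing too. Hence $a_j\in\mathcal N_j$ for all $j$. Let $p+1,\dots,q$ be a maximal run of consecutive beams on which the common modulus is not zero. Then $(p,q)$ is a trap. Together with Step 1 this proves (a).

\emph{Step 3: If \eqref{wave} holds with $\theta\in\TT$, and $1$ is a simple eigenvalue of $\Pi(\theta)U$, then \eqref{HF} fails.}
Let $|a|=1$. We have $\Pi(\theta+tT)=\ee^{-\ii t\hat T}\Pi(\theta)$, where $\hat T$ is diagonal with entries among the $T_j$. For small $|t|$, the unitary matrix $Z(t)=\Pi(\theta+tT)U$ thus has a simple eigenvalue $\ee^{\ii\eta(t)}$ with
\[
 \eta(0)=0,\qquad \eta'(0)=-\ip{\hat Ta}a<0 .
\]
Choose $k_n\to\infty$ with $k_nT\to\theta$. The unitary matrices $Z_n(t)=\Pi((k_n+t)T)U(k_n+t)$ are continuous in $t$ and converge to $Z(t)$ uniformly near $t=0$. So they have simple eigenvalues $\ee^{\ii\eta_n(t)}$, where the $\eta_n$ are real, continuous and converge uniformly to $\eta$. By the intermediate value theorem, $\eta_n(t_n)=0$ for some $t_n\to0$. The corresponding unit eigenvectors $a^n$ can be chosen to converge to $a$. For $k=k_n+t_n$, Lemma \ref{lem:scat}(2) gives
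\begin{equation}\label{quasi}
 k\,\delta(k)\le k\,|a^n-\Pi(kT)U(k)H(k)a^n|=k\,|(I-H(k))a^n|\to\tfrac12|Qa|=0 .
\end{equation}
So \eqref{HF} fails by Proposition \ref{prop:red}.

Now let all joints be transparent, and suppose that $\Pi(\theta)Ua=a$ with $a_0=0$. Then $a_1^-=(U_1a_1)^-=0$ by \eqref{prop}. Both off-diagonal entries of $U_1$ are nonzero, so $a_1=0$. By induction $a=0$. Hence the eigenvalue $1$ is simple whenever it occurs, and Steps 1 and 3 prove (d).

\emph{Step 4: A trap yields a solution of \eqref{wave}.}
Let $(p,q)$ be a trap. Choose $a_p,\dots,a_q$ as in Definition \ref{def:trap}, put $a_j=0$ for all other $j$, and let $b=Ua$. For $p<j\le q$ choose $\theta_j\in\R$ with
\begin{equation}\label{match}
 \ee^{2\ii\theta_j}=\frac{b_{j-1}^+\,b_j^-}{a_{j-1}^+\,a_j^-}.
\end{equation}
The right hand side has modulus one, and it does not change when the vectors $a_j$ are multiplied by nonzero scalars. Under \eqref{match}, the first equation in \eqref{prop} implies the second. So we can rescale $a_{p+1},\dots,a_q$ one after another to obtain a solution of \eqref{wave}.

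Since $U_p$ and $U_q$ are diagonal, $\Pi(\theta)U$ splits into a middle block for the beams $p+1,\dots,q$ and two outer blocks, which may be empty. Adding a constant $t$ to all phases of an outer block multiplies that block by $\ee^{-\ii t}$. We can therefore choose the remaining phases so that $1$ is not an eigenvalue of either outer block. If the inner joints are transparent, the induction from Step 3 shows that $1$ is a simple eigenvalue of the middle block. Under the hypotheses of (b), $\TT$ is the whole torus. So Step 3 proves (b).

\emph{Step 5: Proof of (c).}
Let $j$ be an inner joint of the trap which is not transparent, and hence reciprocal. We may choose the vector $a_j$ of Step 4, before rescaling, so that $U_ja_j=\overline{a_j}$. If $\dim\ker Q_j=1$, this follows from Lemma \ref{lem:scat}(3) after multiplying $a_j$ by a phase. If $Q_j=0$, we adjust the phases of the two components separately, since $U_j$ is diagonal. Fix these vectors, and let $\theta^*\in\R^m$ be the phases chosen in Step 4.

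For the stretched chain we use, on the $j$-th beam, the dilated solutions of Lemma \ref{lem:modes} with parameter $k\lambda_j$. Let $\Lambda\subset(0,\infty)^m$ be a compact box. For large $k$ the matrices $U(k,\lambda)$ and $H(k,\lambda)$ and the number $\delta(k,\lambda)$ are then continuous in $\lambda\in\Lambda$. The limits in Lemma \ref{lem:scat}(2) are uniform on $\Lambda$.

Fix $\lambda^0$ in the interior of $\Lambda$, and let
\[
 \mathcal C=\{\theta\in\R^m:\ |\theta_j-\theta_j^*|\le1\text{ for }p<j\le q,\ \theta_j=\theta^*_j\text{ otherwise}\}.
\]
Choose integers $N_j(k)$ with $|k\lambda_j^0T_j-2\pi N_j(k)|\le\pi$, and put
\[
 \lambda_j(k,\theta)=\frac{2\pi N_j(k)+\theta_j}{kT_j},\qquad \tilde U_j=U_j(k,\lambda(k,\theta)),\qquad\theta\in\mathcal C .
\]
The phases $k\lambda_jT_j$ of this stretched chain equal $\theta_j$ modulo $2\pi$. Moreover $\lambda(k,\theta)\to\lambda^0$ and $\tilde U_j\to U_j$, uniformly on $\mathcal C$. We now construct vectors $\tilde a_j$ which are standing for $\tilde U_j$, continuous in $\theta$, and uniformly convergent to $a_j$ as $k\to\infty$.
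\begin{enumerate}
\item At a transparent inner joint, put $\tilde a_j^-=a_j^-$ and determine $\tilde a_j^+$ from $(\tilde U_j\tilde a_j)^-=(U_ja_j)^-$. Then $\tilde a_j$ is standing because $\tilde U_j$ is unitary.
\item At any other inner joint, put $\tilde a_j=\frac12\big(a_j+\overline{\tilde U_ja_j}\big)$. Since $\tilde U_j$ is unitary and equal to its transpose, $\tilde U_j\tilde a_j=\overline{\tilde a_j}$. So $\tilde a_j$ is standing.
\item Put $\tilde a_p^+=a_p^+$. Solve the equations \eqref{prop} for $j=1,\dots,p$, with $\tilde b=\tilde U\tilde a$, for the amplitudes on the first $p$ beams. The matrix of this system tends to the identity minus the left outer block, which is invertible. Its right hand side tends to zero because $U_p$ is diagonal. So the solution tends to zero. The induction in Step 2 shows that $\tilde a_0,\dots,\tilde a_p$ are standing. We obtain $\tilde a_q,\dots,\tilde a_m$ in the same way from the right end.
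\end{enumerate}
For these vectors, the right hand side of \eqref{match} has the form $\exp\big(2\ii(\theta_j^*+\varepsilon_j(k,\theta))\big)$. Here $\varepsilon_j$ is real, continuous in $\theta$, and tends to zero uniformly. Put $\varepsilon_j=0$ for the outer beams. For large $k$, Brouwer's Theorem gives $\theta\in\mathcal C$ with $\theta=\theta^*+\varepsilon(k,\theta)$.

For this $\theta$ we rescale as in Step 4, using one common factor for $\tilde a_q,\dots,\tilde a_m$. The factors converge to nonzero limits. We obtain vectors $\tilde a$ with $\Pi(\theta)\tilde U\tilde a=\tilde a$ which converge to a nonzero element of $\ker Q$. As in \eqref{quasi}, $k\,\delta(k,\lambda(k,\theta))\to0$.

Since $\lambda^0$ was arbitrary, for every large $N$ the open set
\[
 \{\lambda\in\operatorname{int}\Lambda:\ k\,\delta(k,\lambda)<1/N\text{ for some }k>N\}
\]
is dense in $\Lambda$. By Proposition \ref{prop:red}, \eqref{HF} fails on the intersection of these sets. Exhausting $(0,\infty)^m$ by countably many boxes proves (c).

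\emph{Step 6: Proof of (e).}
Statements (i) and (ii) are equivalent by (a), (c) and Baire's Theorem. An absorber is not passable, so (iii) implies (ii). If (iii) fails, take a violating pair $(p,q)$ with $q-p$ minimal, and let $p<j<q$. Then $j$ is neither a left nor a right mirror, and $\ker Q_j\ne\{0\}$. By Lemma \ref{lem:scat}(3), $\ker Q_j$ contains a vector $a\ne0$ with $U_ja=\bar a$. This vector is standing, and both of its components are nonzero because $j$ is not a mirror. So $(p,q)$ is a trap. \qed

\begin{rmrk}\label{rem:complex}
We used that the matrices of the nodes are real only to dispense with $\beta\to-\infty$. For complex matrices, the arguments above describe the limit $\beta\to+\infty$. The limit $\beta\to-\infty$ is described by applying them to the complex conjugate matrices.
\end{rmrk}

To apply the theorem we need not compute $U_j$ and $Q_j$. We represent a limit state by the vectors $y^\pm=a^\pm p_{-\ii\nu}+b^\pm p_{\ii\nu}+g^\pm p_\nu$ at $l^j\pm$. They are related to $(\psi,\varphi)$ by \eqref{traces}. We call the state \emph{lossless} if $Q_ja=0$. By \eqref{eig}, each of these vectors satisfies $[y,p_\nu]=0$, that is,
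\begin{equation}\label{plane}
 y_4+cy_2=\nu\gamma\,(y_3+cy_1).
\end{equation}

\begin{lmm}\label{lem:test}
Every limit state has the following properties.
\begin{enumerate}
\item If three components of $y^+$ vanish, then $y^+=0$. The same holds for $y^-$.
\item If $y^-=y^+$ at a joint, and $a=b=0$ on one side of it, then the state is zero.
\end{enumerate}
\end{lmm}

\textbf{Proof.}
The first claim follows from \eqref{plane}. In the second, $y=gp_\nu$ on the side in question. Inserting this into \eqref{plane} for the other side gives $g\,(c^-+c^+)(\gamma^-+\gamma^+)=0$, where $c^\pm$ and $\gamma^\pm$ are the one-sided values. So $g=0$. \qed

\medskip
Only sums of the one-sided parameters occur in this proof. This is why the signs of their jumps play no role.

\begin{thrm}[Damping at One End without Monotonicity]\label{thm:end}
Let \eqref{R} hold and let all nodes be passive, with real or complex matrices. Put $\mathcal Z_j=\{\tau\in\ker W_j:\D_j(\tau,0)=0\}$ and assume:
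\begin{enumerate}
\item[{\bf (D)}] three of the four traces $v(0),v'(0),M(0),M'(0)$ vanish identically on $\mathcal Z_0$;
\item[{\bf (I)}] for each joint $j$, the jumps of $v,v',M,M'$ vanish identically on $\mathcal Z_j$.
\end{enumerate}
Then $(\mathcal T(t))_{t\ge0}$ is uniformly exponentially stable if and only if it is asymptotically stable.
\end{thrm}

\textbf{Proof.}
For a lossless limit state, both $(\psi,-K_j\psi)$ and $(0,\varphi)$ lie in $\mathcal Z_j$ by Lemma \ref{lem:static}. Each condition in {\bf (D)} and {\bf (I)} involves only the first or only the second component of $\tau$. So at node $0$ three components of $y^+$ vanish, and at a joint $y^-=y^+$. By Lemma \ref{lem:test}, no node is a right mirror. Hence there is no trap, and Theorem \ref{thm:main}(a) applies. The hypotheses are invariant under complex conjugation, so Remark \ref{rem:complex} covers complex matrices. \qed

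\begin{rmrk}
Theorem \ref{thm:end} contains the equivalence asserted in \cite[Theorem 3.7]{Augner}. We use the notation of that paper. The four jumps at a joint are the components of $\mathfrak B_0^jx$ and $\mathfrak B^jx$. On $\ker W_j$ we have $\mathfrak B_0^jx=0$ and $\mathfrak B^jx=-D_c^j\mathfrak C^jx$. By \cite[Assumption 3.1(1)]{Augner}, the last expression vanishes on $\mathcal Z_j$. This is {\bf (I)}. Condition {\bf (D)} follows by applying the hypothesis $\Re\ip{\A\hat x}{\hat x}\le-\kappa|\mathfrak Rx|^2$ to states supported near $0$ with zero controller states. Monotonicity, Lipschitz continuity, the conditions at the right end and the remaining parts of \cite[Assumption 3.1]{Augner} are not needed for the equivalence.

Condition {\bf (I)} cannot simply be dropped. Write $\Delta f=f(l^j+)-f(l^j-)$. A massless rigid link of length $h>0$ is the static conservative joint
\[
 \Delta v'=\Delta M'=0,\qquad\Delta v=hv',\qquad\Delta M=hM'.
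\]
Here $V_j=\C^4$ and $Q_j=0$. The limit conditions $\varphi=0$ do not couple the two sides, so the link is both a left and a right mirror. Join two beams with $T_1/T_2\notin\Q$ by such a link and clamp the right end. By Theorem \ref{thm:main}(b), no passive node at the left end makes this chain exponentially stable.
\end{rmrk}

We finally express the criterion in mechanical terms. Let node $j$ carry a point mass $\mu_j\ge0$, a rotary inertia $J_j\ge0$, and a translational and a rotational dashpot with coefficients $\kappa_j,\kappa_j'\ge0$. Thus $v$ and $v'$ are continuous at the joints, and
\begin{equation}\label{lumped}
 \mu_jv_t=-\Delta M'-\kappa_jv,\qquad J_jv'_t=\Delta M-\kappa_j'v'\qquad\text{at }l^j,
\end{equation}
where $M$ is extended by zero outside $(0,L)$. An end may instead be clamped, that is, $v=v'=0$; it then carries none of these elements. The internal state consists of $\sqrt{\mu_j}\,v$ if $\mu_j>0$ and of $\sqrt{J_j}\,v'$ if $J_j>0$. These nodes are passive, with $\D_j=\kappa_j|v|^2+\kappa_j'|v'|^2$. They are reciprocal, because the left hand side of \eqref{betti} equals $(\ii\beta\mu_j+\kappa_j)v\tilde v+(\ii\beta J_j+\kappa_j')v'\tilde v'$.

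Call the translational dashpot \emph{effective} if $\kappa_j>0=\mu_j$, and the rotational one if $\kappa_j'>0=J_j$. A \emph{barrier} is a joint with $\mu_jJ_j>0$, or an end without an effective dashpot.

\begin{thrm}[Beams with Masses and Dashpots]\label{thm:lumped}
Let \eqref{R} hold and let the nodes be as just described.
\begin{enumerate}
\item[(a)] Property \eqref{HF} holds for every stretched chain if and only if strictly between any two barriers there is a joint with two effective dashpots. Otherwise it fails for a residual set of stretched chains.
\item[(b)] Let the right end be clamped, and let \eqref{lumped} hold with $J_j=0$ at all other nodes. Then every stretched chain is uniformly exponentially stable if and only if the left end has an effective dashpot or some joint has two.
\end{enumerate}
\end{thrm}

\textbf{Proof.}
(a) Setting the internal state to zero gives $\ker W_j$. From it we read off the conditions on a limit state and the contributions to $\ip{Q_ja}a$:
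\[
\begin{array}{l|l|l}
 \text{case}&\text{conditions}&\text{contribution to the loss}\\\hline
 \mu_j>0&y_1^\pm=0&0\\
 \mu_j=0&y_1^-=y_1^+,\ \Delta y_4=0&\kappa_j|y_1|^2\\\hline
 J_j>0&y_2^\pm=0&0\\
 J_j=0<\kappa_j'&y_2^\pm=0&|\Delta y_3|^2/\kappa_j'\\
 J_j=\kappa_j'=0&y_2^-=y_2^+,\ \Delta y_3=0&0
\end{array}
\]
At an end, $y_3$ and $y_4$ count as zero outside the chain, and the continuity conditions on $y_1,y_2$ are void.

An end without an effective dashpot has $Q_j=0$ and is a mirror. At an end with an effective dashpot, a lossless state has $y_1=y_4=0$ or $y_2=y_3=0$. One component of the other pair vanishes as well. By Lemma \ref{lem:test}(1), such an end is not a mirror.

At a joint with $\mu_jJ_j>0$ the two sides decouple and $Q_j=0$. So it is both a left and a right mirror. Now let $\mu_jJ_j=0$, and consider a lossless state with $a=b=0$ on one side, so that $y=gp_\nu$ there. If $\mu_j=J_j=\kappa_j'=0$, the state vanishes by Lemma \ref{lem:test}(2). Otherwise $y_1=0$ or $y_2=0$, whence $g=0$. On the other side we then have $y_1=y_2=0$, and in addition $y_4=0$ if $\mu_j=0$ and $y_3=0$ if $J_j=0$. The state vanishes by Lemma \ref{lem:test}(1). Thus the mirrors are exactly the barriers.

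By the table, the rank of $Q_j$ is at most the number of effective dashpots. If a joint has two, a lossless state satisfies $y^-=y^+=(0,0,y_3,y_4)$. Then \eqref{plane} gives $y_4=\gamma^-y_3=-\gamma^+y_3$, so the state is zero. Hence the absorbers are exactly the joints with two effective dashpots. Theorem \ref{thm:main}(c) and (e) now prove (a).

(b) No joint is a barrier. By (a), the stated condition is therefore necessary, and it implies \eqref{HF}. It remains to show that it excludes eigenvalues $\ii\beta$ with $\beta\ge0$.

By \eqref{diss}, an eigenvector satisfies $\kappa_jv(l^j)=\kappa_j'v'(l^j)=0$ for $j<m$. So $v,v',M$ are continuous, $M(0)=0$, and $\Delta M'=-\ii\beta\mu_jv$ at these nodes. If $\beta=0$, then $v$ and $M$ are affine on $(0,L)$, with $M(0)=M'(0)=0$ and $v(L)=v'(L)=0$. Hence both vanish.

For $\beta=k^2>0$ we use the positivity argument of Leighton and Nehari \cite{LN}, cf.\ also \cite{Augner,BB}. We have $y'=kGy$ on each beam, and the only jumps are $\Delta y_4=k\mu_jy_1$. The matrix $G$ is nonnegative and cyclic. So if $y(\z+)$ is nonnegative and nonzero for some $\z<L$, all components of $y(L)$ are positive. This contradicts $v(L)=0$. By reflection, if $(y_1,-y_2,y_3,-y_4)(\z-)$ is nonnegative and nonzero for some $\z>0$, then $y_3(0)>0$. This contradicts $M(0)=0$.

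All conditions on $y$ are now real, so we may treat its real and imaginary parts separately. If the left end has an effective dashpot, $y(0+)$ is a multiple of $(0,1,0,0)$ or of $(1,0,0,k\mu_0)$. If joint $j$ has two, then $y(l^j)=(0,0,y_3,y_4)$. In each case one of the two contradictions applies to $y$ or to $-y$, unless this vector is zero. Hence $y=0$ on the whole chain, and the internal states vanish too. \qed

\section{Conclusion}\label{sec:concl}

For chains with piecewise absolutely continuous parameters and passive nodes, the step from asymptotic to exponential stability can fail only in the presence of a trap. The monotonicity conditions of \cite{CDKP,Augner} are not needed. For reciprocal joints, the absence of traps is equivalent to the high-frequency resolvent bound for all beam lengths. For transparent joints, Theorem \ref{thm:main}(d) decides this bound for each given set of lengths.

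We have not determined when a trap destroys exponential stability if one of its inner joints is neither transparent nor reciprocal. For given lengths and a trap which is not covered by Theorem \ref{thm:main}(b) or (d), Proposition \ref{prop:red} remains an exact criterion, but it involves $S(k)$ and not only $U$ and $Q$. Finally, for general nodes the eigenvalues on the imaginary axis have to be excluded separately, as we did in Theorem \ref{thm:lumped}(b).

\end{document}
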